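# On the number of quadratic inequalities needed to enforce Burer's key assumption

Claude

*Autonomous unpublished manuscript*

The set-semidefinite representation of a mixed-binary quadratic program assumes that the continuous constraints already confine the binary variables to $[0,1]$. We ask how many quadratic inequalities this takes when linear equations and auxiliary variables are allowed. We prove that one inequality leaves room for at most two feasible binary vectors and two inequalities for at most four, whereas three suffice for every set of binary vectors. For fixed $k\ge3$, the largest number of binary vectors that $k$ inequalities in $n$ variables can accommodate is $\Omega(n^{k-2})$ and $O(n^k)$. For all of $\{0,1\}^\nu$, the least number of inequalities in $n$ variables is asymptotic to $\nu/\log_2(n/\nu)$, provided that this quantity and $n/\nu$ both tend to infinity. With convex quadratic inequalities the least number is $\nu$, whatever the number of variables.

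## 1 The question

Extending a theorem of Burer [4], Eichfelder and Povh [7] compared the problem

$$\inf\{\mathbf x^\top Q\mathbf x+2\mathbf c^\top\mathbf x\mid A\mathbf x=\mathbf b,\ \mathbf x\in\mathcal K,\ x_j\in\{0,1\}\text{ for all }j\in\mathcal B\},\tag{QP}$$

where $\emptyset\neq\mathcal K\subseteq\mathbb R^n$ and $\mathcal B\subseteq\{1,\dots,n\}$, with the conic problem

$$\begin{aligned}\inf\ \ &\langle Q,X\rangle+2\mathbf c^\top\mathbf x\\ \text{s.t. }\ &A\mathbf x=\mathbf b,\quad \operatorname{Diag}(AXA^\top)=\mathbf b\circ\mathbf b,\quad x_j=X_{jj}\ \text{ for all }j\in\mathcal B,\\ &\begin{pmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{pmatrix}\in\operatorname{cl\,conv\,cone}\{\mathbf z\mathbf z^\top\mid\mathbf z\in\{1\}\times\mathcal K\}.\end{aligned}\tag{QP$_C$}$$

The binary variables are handled by Burer's key assumption, which takes the following form here.

**Assumption 1** Every $\mathbf x\in\mathcal K$ with $A\mathbf x=\mathbf b$ satisfies $\mathbf x_{\mathcal B}\in[0,1]^{\mathcal B}$.

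Dickinson, Eichfelder and Povh [6, Theorem 17] showed that the two optimal values agree under Assumption 1 and any one of several further conditions. We shall use one special case of their theorem: it suffices that Assumption 1 holds, that $\mathcal K$ is closed, and that its asymptotic cone $\mathcal K_\infty$ satisfies

$$\{\mathbf d\in\mathcal K_\infty\mid A\mathbf d=\mathbf 0\}=\{\mathbf 0\}.\tag{1}$$

They also proved that no further condition is needed when $\mathcal K$ is given by one quadratic inequality [6, Sect. 4], and they remarked that Assumption 1 can be arranged by adding constraints to $\mathcal K$.

These last two statements pull in opposite directions, since one limits the number of constraints and the other increases it. We therefore ask: *how many quadratic inequalities does Assumption 1 cost?*

Throughout, a quadratic function is a polynomial of degree at most two, and $\dim S$ is the dimension of the affine hull of $S$. We write $\mathbf e$ for the all-ones vector and $\mathbf e_j$ for the unit vectors. A *$(k,n)$-description* of a nonempty set $S\subseteq\{0,1\}^\nu$ consists of a set

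$$\mathcal K=\{\mathbf x\in\mathbb R^n\mid q_1(\mathbf x)\le0,\dots,q_k(\mathbf x)\le0\},\qquad q_1,\dots,q_k\text{ quadratic},$$

and data $A,\mathbf b,\mathcal B$ with $|\mathcal B|=\nu$, such that Assumption 1 holds and

$$S=\{\mathbf x_{\mathcal B}\mid\mathbf x\in\operatorname{Feas}(\mathrm{QP})\}.$$

The description is *convex* if every $q_i$ is convex. Linear equations are not counted. We can always increase $k$ by adding the inequality $0\le0$, and increase $n$ by adding a variable that an equation fixes to zero.

*Example 1* The inequalities $x_j^2-x_j\le0$, $j=1,\dots,k$, form a convex $(k,k)$-description of $\{0,1\}^k$.

One might expect that $k$ inequalities can never accommodate more than these $2^k$ vectors. We shall prove this for $k\le2$ and for convex descriptions. For $k=3$ there is no bound independent of $n$.

*Example 2* For $\mathbf x\in\mathbb R^s$, consider the equation $\mathbf e^\top\mathbf x=1$ and the inequalities

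$$\sum_{i,j}\frac{2x_ix_j}{i+j}\le\sum_j\frac{x_j}j,\qquad \sum_{i,j}\frac{2ij\,x_ix_j}{i+j}\le\sum_jjx_j,\qquad \Big(\sum_j\frac{x_j}j\Big)\Big(\sum_jjx_j\Big)\le1 .$$

No sign constraints are imposed. Nevertheless, Corollary 4 shows that the real solutions are exactly $\mathbf e_1,\dots,\mathbf e_s$.

Our main construction, Theorem 5, selects $r$ unit vectors independently with only $r+2$ inequalities. A cost of one inequality per selection is what gives the sharp constant in Sect. 4.

The closest earlier work that we know of counts connected components. For a set given by $k$ quadratic inequalities in $\mathbb R^n$, Barvinok [1] proved the bound $n^{O(k)}$, and Basu and Kettner [2] improved it to $O(n^k)$ for fixed $k$. The latter authors knew of no examples with $n^{\Omega(k)}$ components [2, Sect. 4 of the arXiv version]. Degtyarev, Itenberg and Kharlamov [5] proved that the maximal number of components of a regular intersection of three real quadrics has order $n^2$, while for two quadrics it is bounded. A jump between two and three quadrics is thus known in topology, and products of their examples give $\Omega(n^{2\lfloor k/3\rfloor})$ components for $k$ equations.

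These results do not place the components above prescribed vertices of a cube, as a description requires. Our construction does, and it also gives $\Omega(n^{k-2})$ components, which exceeds the product bound for every $k\ge7$.

## 2 Selecting unit vectors

For distinct positive numbers $z_1,\dots,z_s$, define symmetric matrices $H$ and $G$ by

$$H_{ij}=\frac2{z_i+z_j},\qquad G_{ij}=\frac{2z_iz_j}{z_i+z_j}.$$

For $t\in\mathbb R$ and a real matrix $W$ with $s$ rows, put

$$\Delta(t,W):=t^2\langle H,WW^\top\rangle+\langle G,WW^\top\rangle-2t\,\|W^\top\mathbf e\|^2 .$$

The first lemma is a form of the classical inequality $f(0)^2\le2\|f\|_2\|f'\|_2$ on the half-line, applied to sums of exponentials. What matters for us is that equality singles out one exponential.

**Lemma 3** *The matrices $H$ and $G$ are positive definite, and $\Delta(t,W)\ge0$. If $W\ne0$, then $\Delta(t,W)=0$ if and only if $t=z_j$ and $W=\mathbf e_j(W^\top\mathbf e)^\top$ for some $j$.*

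*Proof* The matrix $H$ is the Gram matrix of the linearly independent functions $\tau\mapsto\sqrt2\exp(-z_j\tau)$ in $L^2(0,\infty)$. If $Z$ is the diagonal matrix with entries $z_1,\dots,z_s$, then $G=ZHZ$. Hence both matrices are positive definite. Comparing entries gives

$$t^2H+G-2t\,\mathbf e\mathbf e^\top=(tI-Z)H(tI-Z).$$

Thus $\Delta(t,W)\ge0$, with equality exactly when $(tI-Z)W=0$. This means that row $j$ of $W$ vanishes whenever $z_j\ne t$. □

**Corollary 4** *The solutions of the system in Example 2 are $\mathbf e_1,\dots,\mathbf e_s$. Consequently, every nonempty $S\subseteq\{0,1\}^\nu$ has a $(3,\nu+|S|)$-description.*

*Proof* The unit vectors satisfy all constraints with equality. Conversely, let $\mathbf x$ be a solution, take $z_j=j$, and put $\alpha=\sum_jx_j/j$ and $t=\sum_jjx_j$. Then $t\ge\mathbf x^\top G\mathbf x>0$ and

$$\Delta(t,\mathbf x)\le t^2\alpha+t-2t=t(\alpha t-1)\le0 .$$

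By Lemma 3, $\mathbf x$ is one of the $\mathbf e_j$.

For the second statement, let $P$ be the matrix whose columns are the elements of $S$. Impose the system on auxiliary variables $\mathbf w\in\mathbb R^{|S|}$ and add the equations $\mathbf x_{\mathcal B}=P\mathbf w$. □

We now make $r$ selections at once. Given positive integers $r$ and $s$, let

$$T=2rs,\qquad z_j=2T+j\quad(j=1,\dots,s).$$

The variables are matrices $W_1,\dots,W_r\in\mathbb R^{s\times(r+3)}$, whose column sums are required to have the form

$$W_l^\top\mathbf e=\begin{pmatrix}t_l\\ \mathbf y+T\mathbf e_l\end{pmatrix}\quad(l=1,\dots,r),\qquad \mathbf y\in\mathbb R^{r+2},\quad y_{r+2}=1.\tag{2}$$

Here $t_l$ and $\mathbf y$ are abbreviations: $t_l$ is the sum of the first column of $W_l$, and $\mathbf y$ is the affine function of $W_1$ defined by the case $l=1$. So (2) is a system of linear equations in $r(r+3)s$ variables. We add the $r+2$ quadratic inequalities

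$$\langle H,W_lW_l^\top\rangle\le2t_l\qquad(l=1,\dots,r),\tag{3}$$

$$\|\mathbf y\|^2\ge3T^2,\tag{4}$$

$$\sum_{l=1}^r\langle G,W_lW_l^\top\rangle\le\sum_{l=1}^r2t_l\,(4T^2+2Ty_l).\tag{5}$$

The proof needs the estimate $\|\mathbf y+T\mathbf e_l\|^2\ge4T^2+2Ty_l$ for every $l$. The saving comes from the fact that all $r$ of these estimates are the single inequality (4).

**Theorem 5** *The system (2)–(5) has exactly $2s^r$ real solutions, and all of them satisfy (3)–(5) with equality. In every solution, the last columns of $W_1,\dots,W_r$ are unit vectors $\mathbf e_{j_1},\dots,\mathbf e_{j_r}$. Each tuple $(j_1,\dots,j_r)\in\{1,\dots,s\}^r$ occurs in exactly two solutions.*

*Proof* Under (2) we have

$$\|W_l^\top\mathbf e\|^2=t_l^2+(4T^2+2Ty_l)+(\|\mathbf y\|^2-3T^2).$$

Substituting this into the definition of $\Delta(t_l,W_l)$ gives the identity

$$\begin{aligned}&\langle G,W_lW_l^\top\rangle-2t_l(4T^2+2Ty_l)\\ &\qquad=\Delta(t_l,W_l)+t_l^2\big(2t_l-\langle H,W_lW_l^\top\rangle\big)+2t_l\big(\|\mathbf y\|^2-3T^2\big).\end{aligned}\tag{6}$$

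Consider a solution. The last column of $W_l$ sums to one, so $W_l\ne0$, and (3) gives $t_l>0$. By Lemma 3, (3) and (4), the three terms on the right of (6) are nonnegative. By (5), they therefore vanish for every $l$. In particular, (3)–(5) are tight.

Lemma 3 now provides indices $j_l$ such that

$$t_l=z_{j_l},\qquad W_l=\mathbf e_{j_l}\begin{pmatrix}t_l\\ \mathbf y+T\mathbf e_l\end{pmatrix}^{\!\top}.\tag{7}$$

The last column of $W_l$ is thus $\mathbf e_{j_l}$. Since $H_{jj}=1/z_j$ and (4) is tight, equality in (3) reads $4T^2+2Ty_l=t_l^2$. Given (7) and $y_{r+2}=1$, equality in (3) and (4) is therefore equivalent to

$$y_l=2j_l+\frac{j_l^2}{2T}\quad(l=1,\dots,r),\qquad y_{r+1}^2=3T^2-1-\sum_{l=1}^ry_l^2 .\tag{8}$$

Conversely, fix any tuple $(j_1,\dots,j_r)$. The numbers $y_1,\dots,y_r$ in (8) lie in $(0,3s)$, and $3T^2=12r^2s^2>1+9rs^2$. Hence (8) allows exactly two values of $y_{r+1}$. For either value, put $y_{r+2}=1$ and define the $W_l$ by (7). Then (2) holds, (3) and (4) are tight, and $\Delta(t_l,W_l)=0$. By (6), inequality (5) holds as well. □

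**Corollary 6** *Let $k\ge3$ and $s=\lfloor n/((k-2)(k+1))\rfloor\ge1$. Some set of $s^{k-2}$ binary vectors has a $(k,n)$-description. Moreover, some subset of $\mathbb R^n$ defined by $k$ quadratic inequalities alone has $2s^{k-2}$ connected components, and the same is true for $k$ quadratic equations.*

*Proof* Apply Theorem 5 with $r=k-2$, which uses at most $n$ variables, and let $\mathcal B$ index the last columns of the $W_l$. For the second statement, compose (3)–(5) with an affine map from $\mathbb R^n$ onto the solution space of (2). The resulting inequalities define $2s^{k-2}$ distinct parallel affine subspaces, and so do the corresponding equations. □

## 3 Main theorem

We turn to the limits on descriptions. If $S\subseteq\{0,1\}^\nu$ and $\dim S=d$, then the projection onto some $d$ coordinates is injective on the affine hull of $S$. Hence

$$|S|\le2^{\dim S}.\tag{9}$$

**Lemma 7** *Suppose that $S$ has a $(k,n)$-description, and that either $k\le2$ or the description is convex. Then $\dim S\le k$.*

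*Proof* Suppose not. Choose $\mathbf p_0,\dots,\mathbf p_{k+1}\in\operatorname{Feas}(\mathrm{QP})$ whose $\mathcal B$-parts are affinely independent, and let $E$ be their affine hull. Then $E$ has dimension $k+1$, its points satisfy $A\mathbf x=\mathbf b$, and $\mathbf x\mapsto\mathbf x_{\mathcal B}$ is injective on $E$. We restrict all functions to $E$, take gradients within $E$, and discard every $q_i$ that vanishes identically on $E$. Put $F=\mathcal K\cap E$.

By Assumption 1, each coordinate indexed by $\mathcal B$ attains its minimum or maximum over $F$ at each $\mathbf p_j$. The gradients of these coordinates span the direction space of $E$. This has two consequences.

(a) No differentiable curve $\gamma:(-1,1)\to F$ has $\gamma(0)=\mathbf p_j$ and $\gamma'(0)\ne\mathbf 0$.

(b) For each $j$ there is a nonzero vector $\boldsymbol\lambda^j\ge\mathbf 0$, supported on the inequalities active at $\mathbf p_j$, such that $g_j:=\sum_i\lambda^j_iq_i$ satisfies $g_j(\mathbf p_j)=0$ and $\nabla g_j(\mathbf p_j)=\mathbf 0$.

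Indeed, if (b) failed, the Fritz John conditions would place all these coordinate gradients in the span of the at most $k$ vectors $\nabla q_i(\mathbf p_j)$. In particular, at least one inequality remains. As $g_j$ is quadratic, (b) gives

$$g_j\big(\mathbf p_j+\tau(\mathbf p_l-\mathbf p_j)\big)=\tau^2g_j(\mathbf p_l)\le0\qquad\text{for all }l\text{ and all }\tau\in\mathbb R.\tag{10}$$

*Case 1: the description is convex.* By (b) we have $g_0\ge0$ on $E$, so $g_0$ vanishes at every $\mathbf p_l$. The zero set of a nonnegative quadratic function is an affine subspace, and hence $g_0\equiv0$.

Take $i$ with $\lambda_i^0>0$. All Hessians are positive semidefinite, so $q_i$ is affine on $E$. All terms of $g_0(\mathbf p_l)$ are nonpositive, so $q_i(\mathbf p_l)=0$ for every $l$. Thus $q_i\equiv0$, although such functions were discarded.

*Case 2: $k\le2$.* If only one inequality were active at some $\mathbf p_j$, then $g_j$ would be a positive multiple of its function. By (10), $F$ would contain a short segment with midpoint $\mathbf p_j$, contrary to (a). So $k=2$, both inequalities remain, and both are active at every $\mathbf p_j$.

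For $j\ne l$, it now follows from (10) that $g_j$ and $g_l$ both vanish on the line through $\mathbf p_j$ and $\mathbf p_l$. If $\boldsymbol\lambda^j$ and $\boldsymbol\lambda^l$ were linearly independent, then $q_1$ and $q_2$ would vanish on this line, contrary to (a). Hence all the $\boldsymbol\lambda^j$ are proportional. The affine map $\nabla g_0$ then vanishes at all the $\mathbf p_j$, and so $g_0\equiv0$.

Since neither $q_1$ nor $q_2$ vanishes identically, $q_2$ is a negative multiple of $q_1$, and $F=\{\mathbf x\in E\mid q_1(\mathbf x)=0\}$. If $\nabla q_1(\mathbf p_0)\ne\mathbf 0$, then $F$ is a smooth surface near $\mathbf p_0$. If $\nabla q_1(\mathbf p_0)=\mathbf 0$, then $F$ contains the line through $\mathbf p_0$ and $\mathbf p_1$. Both possibilities contradict (a). □

**Lemma 8** *A nonempty set $S\subseteq\{0,1\}^\nu$ with $d=\dim S\le2$ has a $(d,\nu)$-description.*

*Proof* The polytope $\operatorname{conv}S$ lies in $[0,1]^\nu$, and its binary points are those of $S$. It is therefore enough to cut it out of its affine hull by $d$ quadratic inequalities. For $d=0$ there is nothing to do.

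Otherwise, the coordinate projection used for (9) shows that $\operatorname{conv}S$ is a segment, a parallelogram or a triangle. In suitable affine coordinates, the segment is given by $u_1(u_1-1)\le0$. For the parallelogram we add $u_2(u_2-1)\le0$, and for the triangle we add $u_2(u_1+u_2-1)\le0$ instead. □

The next lemma follows the standard method of counting critical points. The numbers $2^a\binom na$ in it are the algebraic degrees of quadratically constrained quadratic programs found by Nie and Ranestad [9].

We use the two-homogeneous Bézout theorem [8]. It states that $N+a$ polynomial equations on $\mathbb C^N\times\mathbb C^a$, of bidegrees at most $(d_i,d_i')$, have at most as many isolated solutions as the coefficient of $\xi^N\eta^a$ in $\prod_i(d_i\xi+d_i'\eta)$.

**Lemma 9** *If $S$ has a $(k,n)$-description with $k\ge1$, then*

$$|S|\le\sum_{a=0}^k2^a\binom ka\binom na\le\Big(2e\Big(1+\frac nk\Big)\Big)^k .$$

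*Proof* Let $L=\{\mathbf x\mid A\mathbf x=\mathbf b\}$ and $N=\dim L\le n$. We may assume that $N\geq1$. For each $\mathbf v\in S$, choose a feasible point $\mathbf p_{\mathbf v}$ with $\mathcal B$-part $\mathbf v$. Take $R>3\max_{\mathbf v}\|\mathbf p_{\mathbf v}\|$ and define

$$f(\mathbf x)=\sum_{j\in\mathcal B}x_j(1-x_j)+\frac{\|\mathbf x\|^2}{R^2},\qquad \Omega_{\mathbf v}=\{\mathbf x\in L\mid\|\mathbf x_{\mathcal B}-\mathbf v\|_\infty\le\tfrac13,\ \|\mathbf x\|\le R\}.$$

The sets $\Omega_{\mathbf v}$ are compact and pairwise disjoint. Let $\Gamma_{\mathbf v}$ be the part of $\Omega_{\mathbf v}$ on which one of the two norm bounds is attained. We have $f(\mathbf p_{\mathbf v})<1/9$, while Assumption 1 gives $f\ge2/9$ on $\mathcal K\cap\Gamma_{\mathbf v}$.

Put $F_\varepsilon=\{\mathbf x\in L\mid q_i(\mathbf x)\le\varepsilon_i\text{ for all }i\}$ and $\tilde f(\mathbf x)=f(\mathbf x)+\mathbf h^\top\mathbf x$. By compactness, if $\varepsilon_1,\dots,\varepsilon_k>0$ and $\mathbf h$ are small enough, then for every $\mathbf v$ we have $\tilde f(\mathbf p_{\mathbf v})<1/6$ and $\tilde f>1/6$ on $F_\varepsilon\cap\Gamma_{\mathbf v}$. A minimizer of $\tilde f$ over $F_\varepsilon\cap\Omega_{\mathbf v}$ then avoids $\Gamma_{\mathbf v}$. Hence $\tilde f$ has at least $|S|$ local minimizers on $F_\varepsilon$.

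For $I\subseteq\{1,\dots,k\}$, let $M_I=\{\mathbf x\in L\mid q_i(\mathbf x)=\varepsilon_i\text{ for }i\in I\}$. By Sard's theorem, we can choose the $\varepsilon_i$ so that the gradients of the defining functions, taken within $L$, are linearly independent on every $M_I$. We can then choose $\mathbf h$ so that $\tilde f$ has only nondegenerate critical points on every $M_I$.

A local minimizer with active set $I$ gives a solution of

$$q_i(\mathbf x)=\varepsilon_i\quad(i\in I),\qquad \nabla\tilde f(\mathbf x)+\sum_{i\in I}\lambda_i\nabla q_i(\mathbf x)=\mathbf 0.$$

The Jacobian there is nonsingular, so the solution is isolated over $\mathbb C$. With $a=|I|$, the system has $a$ equations of bidegree at most $(2,0)$ and $N$ of bidegree at most $(1,1)$. It therefore has at most $2^a\binom Na$ isolated solutions. Summing over $I$ proves the first inequality. The second follows from $\sum_a\binom ka\binom na=\binom{n+k}k\le(e(n+k)/k)^k$. □

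Let $\beta(k,n)$ be the largest cardinality of a set of binary vectors that has a $(k,n)$-description. The preceding results combine as follows.

**Theorem 10** *Let $S\subseteq\{0,1\}^\nu$ be nonempty and let $k\ge0$.*

1. *The set $S$ has a $(k,n)$-description for some $n$ if and only if $k\ge3$ or $\dim S\le k$. In that case $n=\nu+|S|$ suffices.*
2. *If $S$ has a convex $(k,n)$-description, then $|S|\le2^k$.*
3. *For $n\ge2$ we have $\beta(1,n)=2$ and $\beta(2,n)=4$, whereas for $k\ge3$*

$$\Big\lfloor\frac n{(k-2)(k+1)}\Big\rfloor^{k-2}\le\beta(k,n)\le\sum_{a=0}^k2^a\binom ka\binom na .$$

*Proof* Part 1 follows from Corollary 4 and Lemmas 7 and 8. Part 2 and the values of $\beta(1,n)$ and $\beta(2,n)$ follow from Lemma 7, inequality (9) and Example 1. The remaining bounds are Corollary 6 and Lemma 9. □

In particular, consider the case of one quadratic inequality, treated in [7, Corollary 14] and [6, Sect. 4]. Under Assumption 1, the vector $\mathbf x_{\mathcal B}$ takes at most two feasible values, however large $\mathcal B$ is.

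## 4 Dealing with all binary vectors

For $n\ge\nu\ge1$, let $\kappa(\nu,n)$ be the least $k$ for which $\{0,1\}^\nu$ has a $(k,n)$-description. If only convex descriptions are allowed, this least $k$ equals $\nu$, by Example 1 and Lemma 7. Nonconvex inequalities save a logarithmic factor.

**Theorem 11** *If $\rho:=\log_2(n/\nu)\ge8$, then*

$$\frac\nu{\rho+\log_2\rho+4}\le\kappa(\nu,n)\le\frac\nu{\rho-\log_2\rho-4}+4 .$$

*Hence $\kappa(\nu,n)=(1+o(1))\,\nu/\rho$ when $\rho\to\infty$ and $\nu/\rho\to\infty$. In particular, $\kappa(\nu,\nu^2)=(1+o(1))\,\nu/\log_2\nu$.*

*Proof* Note that $\log_2\rho+4<\rho$ for $\rho\ge8$.

*Lower bound.* Let $k=\kappa(\nu,n)$, which is positive by Lemma 7, and put $u=\nu/k$. Suppose that $u>u_0:=\rho+\log_2\rho+4$. Lemma 9 gives

$$u\le\log_2\big(2e(1+2^\rho u)\big)<\rho+\log_2u+3 .$$

On the other hand, $u-\log_2u$ is increasing for $u\ge2$, and $u_0\le2\rho$. Therefore

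$$u-\log_2u\ge u_0-\log_2(2\rho)=\rho+3,$$

which is a contradiction.

*Upper bound.* Put

$$h=\lfloor\rho-\log_2(\rho+5)\rfloor\geq1,\qquad s=2^h,\qquad r=\lceil\nu/h\rceil\le\nu.$$

Split $\mathbf x_{\mathcal B}$ into $r$ blocks $\mathbf x^1,\dots,\mathbf x^r$ of length at most $h$. Let $P_l$ be a matrix whose $s$ columns list the binary vectors of the same length as $\mathbf x^l$, with repetitions if necessary.

Divide the blocks into at most $r/\rho+1$ groups of at most $\lceil\rho\rceil$ blocks each. For a group of $r'$ blocks, introduce a separate copy of (2)–(5) with parameters $r'$ and $s$. This supplies one matrix $W_l$ for each block. Add the equations $\mathbf x^l=P_l\mathbf w_l$, where $\mathbf w_l$ is the last column of $W_l$. By Theorem 5, the real solutions of the whole system project exactly onto $\{0,1\}^\nu$, so we have a description.

The number of variables is at most

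$$\nu+r(\lceil\rho\rceil+3)s\le\nu(\rho+5)2^h\le n .$$

The number of inequalities is at most

$$r+2\Big(\frac r\rho+1\Big)\le\Big(1+\frac2\rho\Big)\frac\nu h+4 .$$

Finally, $h\le\rho$ and $\rho+5\le2\rho$ give

$$\frac h{1+2/\rho}\ge h-2\ge\rho-\log_2(\rho+5)-3\ge\rho-\log_2\rho-4 .\qquad\square$$

Assumption 1 alone does not make (QP$_C$) exact, as the examples in [6] show. The descriptions just constructed also satisfy condition (1).

**Corollary 12** *Let $\nu$, $n$ and $\rho$ be as in Theorem 11. There is a set $\mathcal K\subseteq\mathbb R^n$, defined by at most $\nu/(\rho-\log_2\rho-4)+4$ quadratic inequalities, with the following property. Every quadratic program in $\nu$ binary variables with linear equality constraints can be written as an instance of* (QP) *over $\mathcal K$ that satisfies Assumption 1 and has the same optimal value as* (QP$_C$).

*Proof* Take the description from the proof of Theorem 11, with any unused variables fixed to zero by equations. Impose the given objective and the given equations on $\mathbf x_{\mathcal B}$. Additional equations preserve Assumption 1, and $\mathcal K$ is closed and nonempty.

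Since $H$ is positive definite and $t_l$ is linear in $W_l$, inequality (3) bounds every $W_l$ on $\mathcal K$. Hence the $W_l$-components of any $\mathbf d\in\mathcal K_\infty$ vanish. The equations express all other variables linearly in the $W_l$, so $A\mathbf d=\mathbf 0$ forces $\mathbf d=\mathbf 0$. Thus (1) holds, and [6, Theorem 17] applies. □

## 5 Conclusion

Under Assumption 1, a ground set given by one or two quadratic inequalities carries at most two or four binary vectors. Three inequalities carry any set of binary vectors, given enough auxiliary variables. For the full cube, Theorem 11 determines the trade-off between variables and inequalities, including its leading constant, when $n/\nu\to\infty$ and $\log(n/\nu)=o(\nu)$.

For fixed $k\ge3$, we have located the growth exponent of $\beta(k,n)$ only between $k-2$ and $k$. We do not know its exact value.
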